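# A Short Regret Analysis for Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative learner must earn, at all times, a fixed fraction of what a baseline policy would have earned. Daoudi, Formoso, Gaizi, Azize and Garcelon proposed the model-free algorithm COPTIMIST for this problem, and stated that the constraint adds only a polylogarithmic term to its regret. We give a short, self-contained proof of their bound, using Markov's inequality, a union bound and one integral. The statement needs a correction: we show that it can fail when the optimistic index is maximized over a whole compact policy class. If the index is instead maximized over a grid at episodes $2,4,8,\dots$, with a matching confidence schedule, the bound holds under the original assumptions with an explicit numerical constant. The same proof covers the unmodified algorithm on the event that its confidence intervals are valid.

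## 1 Introduction

An agent that explores will sometimes run poor policies. When a dependable baseline exists, it is natural to require that the agent's cumulative performance never fall far below that of the baseline. This requirement is called *conservative exploration*.

Daoudi et al. [1] study it for policy optimization in continuous MDPs. Their algorithm, COPTIMIST, adds a pessimistic safety test to the importance sampling algorithm OPTIMIST [2]. Their main result [1, Thm. 3.1] states that COPTIMIST is conservative, and bounds the regret due to baseline episodes. Its proof uses four lemmas: a confidence event, the existence of a last conservative episode, a power sum and a concave maximization. It also imports from [2] a concentration inequality and a regret analysis. We consider the following question:

*Does this guarantee have a short proof from first principles?*

It does, once the statement is corrected. First, we bound the number of baseline episodes by charging each episode the positive part of its deficit. A single integral then replaces the last three lemmas. Second, we prove the concentration inequality directly, for adaptively collected data. The regret of the optimistic episodes follows from the same estimates, so no external result is needed.

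The correction concerns the confidence event. The inequality imported in [1] is for a fixed target policy and fixed sampling policies, but it is applied when both depend on the data. Sec. 4 shows that the theorem as printed is in fact false for some compact classes. We therefore restrict where and when the algorithm searches for a new policy, and enlarge its confidence parameter by a factor $\log_2(2k)$. We keep the estimator, the form of the bonus, the safety test, the assumptions and the regret inequality.

**Related Work.** The idea of inspecting the last baseline round is due to Wu et al. [3], and was carried to linear bandits in [4] and to tabular MDPs in [5]. We use it too. The simplest general analyses we know are those of Yang et al. [6] and, for a sample-path constraint, Du et al. [7]. Both take the guarantee of a non-conservative learner as an input and then maximize over the number of exploratory rounds. Taking positive parts, which is close in spirit to the clipping of [8], removes this maximization. Azize and Gaizi [9] analyzed an earlier form of COPTIMIST, also using the fixed-design inequality of [2].

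Our concentration proof combines the truncation argument of [2, 10] with Freedman's exponential supermartingale [11], in the form used in [12]. The difficulty of analyzing mixture weights under adaptive sampling is known in the Monte Carlo literature [13, 14]. Grid search already appears in variants of the algorithm [1, 2, 9], and updating policies on a doubling schedule is standard [e.g. 15].

## 2 Notation

Consider an MDP with horizon $H\ge1$ and a policy class $\Pi$. A policy $\pi$ generates a trajectory $\tau$ with density $q_\pi$ with respect to a common reference measure. Its performance is $J(\pi)=\int q_\pi f$, where $f(\tau)\in[0,1]$ is the return. This normalization is implicit in [1], whose bound omits $\|f\|_\infty$. Other ranges are treated in Sec. 3.1.

The baseline $\pi_b\in\Pi$ has known value $J_b>0$. We write $J^\star=\max_\Pi J$ and $\Delta_b=J^\star-J_b$. Fix $\varepsilon\in(0,1]$ and $\alpha,\delta\in(0,1)$, and put
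$$\gamma=\frac{\varepsilon}{1+\varepsilon},\qquad g=\Delta_b+\alpha J_b=J^\star-(1-\alpha)J_b,\qquad \zeta=\sum_{k\ge1}k^{-2}=1.64\ldots$$
The exponentiated Rényi divergence of order $1+\varepsilon$ is
$$\rho(q\|\Phi)=\Big(\int\Phi\,(q/\Phi)^{1+\varepsilon}\Big)^{1/\varepsilon}\ge1,$$
and is infinite unless $q\ll\Phi$. Finally, $x_+=\max\{x,0\}$.

## 3 Conservative Exploration in Policy Optimization

At episode $k$ the learner picks $\pi_k$ using past data and observes $\tau_k\sim q_{\pi_k}$. It seeks a small regret $R(K)=\sum_{k\le K}(J^\star-J(\pi_k))$, subject at every $k$ to the conservative condition
$$\sum_{l=1}^kJ(\pi_l)\ge(1-\alpha)kJ_b.\tag{1}$$

COPTIMIST takes a positive nondecreasing confidence schedule $(\ell_k)_{k\ge2}$, written $\log(1/\delta_k)$ in [1]. At episode $k\ge2$, with $n=k-1$, it forms
$$\Phi_k=\frac1n\sum_{i=1}^nq_{\pi_i},\qquad C_k(\pi)=\Big(\frac{n\,\rho(q_\pi\|\Phi_k)^\varepsilon}{\ell_k}\Big)^{\frac1{1+\varepsilon}}.$$
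The Robust Balance Heuristic estimate and its bonus are
$$\hat J_k(\pi)=\frac1n\sum_{i=1}^n\min\Big\{C_k(\pi),\frac{q_\pi(\tau_i)}{\Phi_k(\tau_i)}\Big\}f(\tau_i),\qquad \beta_k(\pi)=\Big(\sqrt2+\frac43\Big)\Big(\frac{\rho(q_\pi\|\Phi_k)\,\ell_k}{n}\Big)^{\gamma}.$$

The algorithm proposes a candidate $\sigma_k$. Let $\Lambda_k$ be the set of episodes up to $k$ whose candidate was accepted, and let $\Lambda_k^c$ be the remaining ones. With $\underline J_{k,l}=\hat J_k(\sigma_l)-\beta_k(\sigma_l)$, the safety test is
$$\sum_{l\in\Lambda_{k-1}\cup\{k\}}\underline J_{k,l}+|\Lambda_{k-1}^c|\,J_b\ \ge\ (1-\alpha)kJ_b.\tag{2}$$

> **Algorithm 1** COPTIMIST
>
> Play $\pi_1=\pi_b$. For $k=2,3,\dots$:
> 1. If $k$ is a search episode, choose $\sigma_k\in\arg\max_{\pi\in\Pi_k}\{\hat J_k(\pi)+\beta_k(\pi)\}$. Otherwise keep $\sigma_k=\sigma_{k-1}$.
> 2. If (2) holds, play $\pi_k=\sigma_k$. Otherwise play $\pi_k=\pi_b$.

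Two conventions deserve mention. Test (2) credits baseline episodes with their known value, as do the proof in [1, App. D.2.2] and the algorithm of [9]. The exponent in $C_k$ is that of [2]; it is printed as $\varepsilon/(1+\varepsilon)$ in [1, App. B], and the two agree at $\varepsilon=1$.

**Policy Space.** We consider two search rules.

- *Full search*, the rule of [1]. Every $k\ge2$ is a search episode, and $\Pi_k=\Pi$.
- *Doubling search.* The search episodes are $k=2,4,8,\dots$. For $\Pi\subseteq[-D,D]^d$, split the box into $(dk^2)^d$ equal cubes. The set $\Pi_k$ consists of one fixed point of $\Pi$ from each cube that meets $\Pi$. For a discrete (finite) class, take $\Pi_k=\Pi$.

### 3.1 Theoretical Guarantees

The assumptions are those of [1].

**Assumption 1.** $\Delta_b>0$.

**Assumption 2.** There is $v_\varepsilon<\infty$ such that $\rho\big(q_\pi\,\|\,\frac1n\sum_{i\le n}q_{\mu_i}\big)\le v_\varepsilon$ for all $n\ge1$ and all $\pi,\mu_1,\dots,\mu_n\in\Pi$.

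**Assumption 3.** $\Pi$ is a compact subset of $[-D,D]^d$, and $J$ is $L$-Lipschitz for $\|\cdot\|_1$.

A discrete class needs no parametrization, and for it we read $LD=0$ below. Let $N_k=(1+dk^2)^d$ in the compact case and $N_k=|\Pi|$ in the discrete case, and set
$$L_k(\delta)=\log(\zeta k^2N_k/\delta).$$
Since $N_k\ge2$, we have
$$L_k(\delta)\ge1+2\log k\ge\log_2(2k).\tag{3}$$

Let $s(k)$ be the last search episode up to $k$, and let $\pi^\star_s$ be a fixed maximizer of $J$ on $\Pi_s$. The confidence event is
$$\mathcal E=\Big\{|\hat J_k(\pi)-J(\pi)|\le\beta_k(\pi)\ \text{ for all }k\ge2\text{ and all }\pi\in\{\sigma_2,\dots,\sigma_k,\pi^\star_{s(k)}\}\Big\}.$$
As in [1], $R_{\rm OPTIMIST}(K|\Lambda_K)=\sum_{l\in\Lambda_K}(J^\star-J(\pi_l))$ is the regret of the optimistic episodes.

**Theorem 3.1.** *Under Asm. 1–3, run COPTIMIST with doubling search and $\ell_k=L_k(\delta)\log_2(2k)$. With probability at least $1-\delta$, condition (1) holds at every episode, and for every $K\ge2$,*
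$$R(K)\le R_{\rm OPTIMIST}(K|\Lambda_K)+\frac{242\,\Delta_b}{\alpha J_b}\left(\varepsilon(1+\varepsilon)\frac{\big(v_\varepsilon L_K(\delta)\big)^{1+1/\varepsilon}}{(\Delta_b+\alpha J_b)^{1/\varepsilon}}+H+\zeta LD\right).\tag{4}$$
*More precisely, with $A=11\,(2v_\varepsilon\ell_K)^\gamma$,*
$$|\Lambda_K^c|\le1+\frac1{\alpha J_b}\Big(\frac{\varepsilon A^{1+1/\varepsilon}}{g^{1/\varepsilon}}+2LD\Big),\qquad R_{\rm OPTIMIST}(K|\Lambda_K)\le AK^{\frac1{1+\varepsilon}}+2LD.\tag{5}$$
*With full search and any schedule satisfying $\ell_k\le L_k(\delta)^2$, the same conclusions hold on the event $\mathcal E$.*

Inequality (4) is the bound of [1, Thm. 3.1] with an explicit constant. The last sentence of the theorem covers the schedule of [1], which satisfies $\ell_k\le L_k(\delta)+\log2$. In the discrete case, $L_K(\delta)$ includes the term $\log|\Pi|$ that comes from the schedule in [1, App. D.1].

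By (5), the leading term of the regret is $\widetilde O(d^{\frac\varepsilon{1+\varepsilon}}K^{\frac1{1+\varepsilon}})$ for compact classes and $\widetilde O(K^{\frac1{1+\varepsilon}})$ for discrete ones, as stated in [1]. The larger schedule costs a factor $(\log_2 2K)^\gamma$ inside $\widetilde O$. If returns lie in $[0,B]$ and the bonus is multiplied by $B$, rescaling gives (5) with $BA$ in place of $A$.

**Proof sketch.** With doubling search, $\Phi_k$ takes few enough values for a union bound, so $\mathcal E$ is likely. On $\mathcal E$, the pessimistic value of candidate $l$ is within $A(l-1)^{-\gamma}$ of $J^\star$, up to a summable grid error. It therefore falls short of $(1-\alpha)J_b$ by at most $(A(l-1)^{-\gamma}-g)_+$. Each baseline episode repays $\alpha J_b$ of this deficit, and the total deficit is at most the area below the curve $Ax^{-\gamma}$ and above the level $g$. The complete proof is in App. A and B.

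## 4 A Counterexample for Full Search

This section explains why the search rule has to change. It is not used in the proof of Thm. 3.1. Asm. 3 constrains $J$ but not the way $q_\pi$ depends on the parameter, so a full search can overfit.

**Proposition 4.1.** *There is an instance satisfying Asm. 1–3, with $\varepsilon=d=D=L=1$ and $v_1=4$, that has the following property. Run full search with any schedule, any acceptance test and any $\alpha\le1/5$. Every run that satisfies (1) for all $k\le K$ has*
$$R(K)\ge K/10,\qquad R_{\rm OPTIMIST}(K|\Lambda_K)\le\alpha K.$$

*Proof.* The first transition leads, without reward, to a uniform state $x\in[0,1]$. There the agent takes action $0$ or $1$, receives that number as its reward, and the episode ends. Action $1$ has probability $0.5$ under $\pi_b$ and $0.6$ under $\pi^\star$. For each finite $S\subset[0,1]$, the policy $\pi_S$ takes action $1$ with probability $0.6$ on $S$ and $0.1$ elsewhere. Thus $J(\pi_S)=0.1$.

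Index the finite sets by the points of $[-1,0]$, and place $\pi_b$ at $1/2$ and $\pi^\star$ at $1$. Then $J$ is $1$-Lipschitz on a compact set. Outside a null set of states, every policy and every finite mixture takes action $1$ with a constant probability, equal to its value. The divergence of a policy of value $p$ from a mixture of value $\varphi$ is therefore
$$1+\frac{(p-\varphi)^2}{\varphi(1-\varphi)}<4.$$

Suppose that $\pi^\star$ has not been played before episode $k$, where $2\le k\le K$. By (1), the value of $\Phi_k$ lies in $[0.4,0.5]$, so the divergence is strictly largest for $p=0.1$. Let $S$ be the set of states $x$ seen so far. Compared with $\pi_b$ and $\pi^\star$, the policy $\pi_S$ has at least as large a weight on every rewarded trajectory observed, a larger threshold, and a strictly larger bonus. Hence the candidate has value $0.1$.

By induction, every episode has value $0.5$ or $0.1$, so $R(K)\ge K/10$. Condition (1) gives $0.4|\Lambda_K|\le0.5\alpha K$, and so $R_{\rm OPTIMIST}(K|\Lambda_K)=0.5|\Lambda_K|\le\alpha K$. ∎

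On this instance, [1, Thm. 3.1] asserts (1) together with $R(K)\le c\,R_{\rm OPTIMIST}(K|\Lambda_K)+O_{\alpha,\delta}(\log^2K)$ for a numerical constant $c$. For $\alpha=\min\{1/5,1/(20c)\}$ and large $K$, no run satisfies both assertions. Reading $R_{\rm OPTIMIST}$ as a sublinear upper bound does not help, since $R(K)\ge K/10$.

## 5 Conclusion

The price of conservative exploration in COPTIMIST is controlled by one integral of its confidence width. The remaining issue is whether the confidence intervals are valid for policies and mixtures chosen from the data. Under Asm. 1–3 alone they need not be, and doubling search restores their validity while preserving the bound of [1]. We leave open whether the extra logarithm in the schedule can be avoided with this estimator.

# Appendix

## A Concentration Inequality for the Robust Balance Heuristic Estimate

**Lemma A.1.** *Fix $k\ge2$, a policy $\pi\in\Pi$, and an average $\Phi$ of $k-1$ densities of policies in $\Pi$. However each $\pi_i$ is chosen from the past,*
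$$\mathbf P\big(\Phi_k=\Phi\ \text{ and }\ |\hat J_k(\pi)-J(\pi)|>\beta_k(\pi)\big)\le2e^{-\ell_k}.$$

*Proof.* Write $n=k-1$, $\ell=\ell_k$, $\rho=\rho(q_\pi\|\Phi)$ and $C=(n\rho^\varepsilon/\ell)^{1/(1+\varepsilon)}$. Define the deterministic functions $z=q_\pi/(C\Phi)$, with $z=0$ where $\Phi=0$, and $Y=f\min\{1,z\}\in[0,1]$. Then
$$Y^2\le z^{1+\varepsilon},\qquad 0\le fz-Y\le z^{1+\varepsilon},\qquad n\int\Phi z^{1+\varepsilon}=\ell.\tag{6}$$
For $|y|\le1$ we have $e^y\le1+y+(e-2)y^2$. Using this and $1+u\le e^u$, successive conditioning shows that, for either sign,
$$\mathbf E\exp\sum_{i=1}^n\Big(\pm Y(\tau_i)-\int q_{\pi_i}\big(\pm Y+(e-2)Y^2\big)\Big)\le1.$$
By Markov's inequality, both exponents are at most $\ell$ outside an event of probability at most $2e^{-\ell}$. If also $\Phi_k=\Phi$, then $\sum_iq_{\pi_i}=n\Phi$, and (6) gives
$$\Big|\sum_iY(\tau_i)-n\int\Phi Y\Big|\le(e-1)\ell,\qquad 0\le\frac{nJ(\pi)}C-n\int\Phi Y\le\ell.$$
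In this case $\hat J_k(\pi)=\frac Cn\sum_iY(\tau_i)$, so $|\hat J_k(\pi)-J(\pi)|\le eC\ell/n=e(\rho\ell/n)^\gamma$. This is at most $\beta_k(\pi)$, because $e<\sqrt2+4/3$. ∎

## B Regret Analysis of COPTIMIST

### B.1 Confidence bound analysis

**Lemma B.1.** *With doubling search and $\ell_k=L_k(\delta)\log_2(2k)$, we have $\mathbf P(\mathcal E)\ge1-\delta$.*

*Proof.* Up to episode $k\ge2$ there are $m=\lfloor\log_2k\rfloor\ge1$ searches. The mixture $\Phi_k$ is determined by the outcome of each search and the number of times that outcome was accepted before $k$. It therefore ranges over a fixed set of size at most $(kN_k)^m$. The policies named in $\mathcal E$ at episode $k$ lie in the fixed set $\Pi_2\cup\Pi_4\cup\dots\cup\Pi_{2^m}$, of size at most $kN_k$. Since $\ell_k\ge(m+1)L_k(\delta)$, Lemma A.1 bounds the probability of a failure at episode $k$ by
$$2(kN_k)^{m+1}e^{-\ell_k}\le2\Big(\frac{\delta}{\zeta k}\Big)^{m+1}\le\frac\delta{k^2}.$$
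Summing over $k\ge2$ proves the claim. ∎

### B.2 Proof of Theorem 3.1

By (3), the schedule of Lemma B.1 satisfies $\ell_k\le L_k(\delta)^2$. It thus suffices to prove the conclusions on $\mathcal E$, for either search rule and any such schedule. The rest of the argument is deterministic.

**Conservative condition.** On $\mathcal E$ we have $\underline J_{k,l}\le J(\sigma_l)$, so (2) implies (1) at an accepted episode. A baseline episode increases the slack in (1) by $\alpha J_b$. By induction, (1) always holds.

**Optimistic episodes.** Fix $K\ge2$. For $2\le k\le K$, every bonus $\beta_k(\pi)$ is at most $w_k=\frac{11}4\big(v_\varepsilon\ell_K/(k-1)\big)^\gamma$.

Let $\eta_l=J^\star-J(\pi^\star_{s(l)})$. This is zero when the search set is $\Pi$. On the grid, the cubes of search $s$ have $\|\cdot\|_1$-diameter $2D/s^2$, and that search serves $s$ episodes. In both cases,
$$\sum_{l\ge2}\eta_l\le\sum_{s=2,4,8,\dots}\frac{2LD}{s}=2LD.$$

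Let $2\le l\le K$ and $s=s(l)$. Since $s-1\ge(l-1)/2$, we have $4w_s\le A(l-1)^{-\gamma}$. The candidate $\sigma_l=\sigma_s$ maximizes the index at episode $s$, so
$$J(\sigma_l)+2w_s\ge\hat J_s(\sigma_s)+\beta_s(\sigma_s)\ge\hat J_s(\pi_s^\star)+\beta_s(\pi_s^\star)\ge J^\star-\eta_l.\tag{7}$$
Summing over $l\in\Lambda_K$ gives the second bound in (5):
$$R_{\rm OPTIMIST}(K|\Lambda_K)\le2LD+\frac A2\int_0^Kx^{-\gamma}\,dx\le2LD+AK^{\frac1{1+\varepsilon}}.$$

**Baseline episodes.** For $l\le k\le K$ we have $\underline J_{k,l}\ge J(\sigma_l)-2w_k$ and $w_k\le w_{s(l)}$. Together with (7), this yields
$$(1-\alpha)J_b-\underline J_{k,l}\le\eta_l+\big(A(l-1)^{-\gamma}-g\big)_+.$$
The right side is nonnegative, so its sum over any subset of $\{2,\dots,K\}$ is at most its sum over the whole set.

Let $k$ be the last element of $\Lambda_K^c$. If $k=1$, then $|\Lambda_K^c|=1$. Otherwise (2) failed at $k$, and rearranging the failed test gives
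$$\alpha J_b\big(|\Lambda_K^c|-1\big)<\sum_{l\in\Lambda_{k-1}\cup\{k\}}\big((1-\alpha)J_b-\underline J_{k,l}\big)\le2LD+\int_0^\infty(Ax^{-\gamma}-g)_+\,dx.$$
The integrand vanishes beyond $x_0=(A/g)^{1+1/\varepsilon}$, and the integral equals
$$(1+\varepsilon)gx_0-gx_0=\varepsilon A^{1+1/\varepsilon}g^{-1/\varepsilon}.$$
This proves the first bound in (5).

**The numerical constant.** We have $R(K)=R_{\rm OPTIMIST}(K|\Lambda_K)+\Delta_b|\Lambda_K^c|$ and $1\le H/(\alpha J_b)$. If $L_K(\delta)\ge11$, then $\ell_K\le L_K(\delta)^2$ and $v_\varepsilon\ge1$ give
$$A^{1+1/\varepsilon}=242\cdot11^{1/\varepsilon-1}\,v_\varepsilon\ell_K\le242\,\big(v_\varepsilon L_K(\delta)\big)^{1+1/\varepsilon},$$
so (5) implies (4). If $L_K(\delta)<11$, then (3) gives $|\Lambda_K^c|\le K<e^5<242$, and (4) holds again. ∎

**Remark (frozen estimates).** The appendix of [1] analyzes the test with $\underline J_{l,l}$ in place of $\underline J_{k,l}$. The proof above applies unchanged, since its bounds on $\underline J_{k,l}$ include the case $k=l$.

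**Remark (discrete setting).** For finite $\Pi$, full search can be kept at the price of a larger schedule. At most $k^{|\Pi|-1}$ mixtures can occur at episode $k$, so Lemma A.1 gives $\mathbf P(\mathcal E)\ge1-\delta$ for $\ell_k=\log(2|\Pi|k^{|\Pi|+1}/\delta)$. Then (1) and (5) follow, since their proofs do not use $\ell_k\le L_k(\delta)^2$.
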